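# Exceptional Sets of Posterior Distributions in Linear Gaussian Markov Decision Processes with Logarithmic Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask for how many true parameters the posterior distribution of the dynamics of a MDP can be inconsistent when an $\epsilon$-greedy policy explores about $c\log t$ times up to time $t$. We consider linear Gaussian dynamics with $p\ge2$ unknown coefficients, bounded features and isotropic exploration. The prior density is bounded and locally bounded away from zero. We show that the asymptotic error of the posterior never exceeds an explicit constant $b_*$. If the feature vector can be chosen freely in a cube, then one policy produces, for every $\alpha\in(0,1]$, an error of at least $b_*\sqrt\alpha$ on a set of Hausdorff dimension at least $(1-\alpha)\min\{p,(p-1)/\alpha\}$. Thus the null set in Doob's theorem can have full dimension. No policy gives a larger dimension when $p=2$ or $\alpha\ge1-1/p$. In the remaining cases, we prove the matching upper bound assuming the Nikodym maximal conjecture. Finally, we construct a MDP in which $\epsilon$-greedy Thompson sampling attains the lower bound.

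## 1 Introduction

In a Markov Decision Process (MDP) with unknown dynamics, the policy that earns the rewards also produces the data from which the dynamics are learned. Li and Laber (2019) give posterior convergence rates under arbitrary policies with enough exploration. They also propose $\epsilon$-greedy Thompson sampling, which takes a random action with probability $\delta_t$ at time $t$. Exploration costs only logarithmically many suboptimal actions if $\delta_t=c/t$, and their RiverSwim experiment uses $\delta_t=1/t$. However, this choice is just outside their theory. Even in a parametric model, their entropy condition needs the number of exploratory steps to be of larger order than $\log(1/\delta_t)$.

The same boundary appears in adaptive linear regression. Lai and Wei (1982) show that least squares is consistent if the smallest eigenvalue of the design matrix grows faster than the logarithm of the largest. They also give an inconsistent example in which the two have the same order. Du, Nair and Janson (2025) prove a Bernstein–von Mises theorem under this condition. Khamaru et al. (2021) and Lattimore (2023) show that adaptive designs can inflate the standardized squared error by a factor proportional to the dimension. On the other hand, the argument of Doob (1949) gives consistency at almost every parameter as soon as the smallest eigenvalue diverges (Sternby 1977). Nassiri-Toussi and Ren (1994) show that the null set left by such Bayesian arguments can be non-empty. We know of no result on its dimension. In this paper, we study how large this set can be for one policy, and how its size depends on the size of the error.

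The answer comes from the geometry of thin tubes. Posterior distributions average to the prior, so the credible ellipsoids of all possible histories cover the parameter space evenly. An error of constant size requires a needle-shaped ellipsoid with the true parameter on its prolongation. To make this likely, the policy must aim many needles at the same parameter. The Nikodym maximal function, which is studied in connection with the Kakeya problem, limits the set of parameters that can be targeted at once.

In Section 2, we introduce the model and bound the posterior error. In Section 3, we give the dimension of the exceptional sets. In Section 4, we apply the results to $\epsilon$-greedy Thompson sampling. Section 5 contains an example and Section 6 a discussion. The proofs are in the Appendix.

## 2 Posterior Error in Markov Decision Process

We consider a MDP with state space $\mathcal S$ and action space $\mathcal A$. Given $(S_t,A_t)$, one coordinate of $S_{t+1}$ is
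$$Y_t=\theta^\top X_t+e_t,\qquad X_t=x(S_t,A_t),$$
where $x$ is a known feature map, the $e_t$ are independent $N(0,1)$ variables, and $\theta\in\mathbb R^p$, $p\ge2$. The rest of $S_{t+1}$ is drawn from a known kernel given $(S_t,A_t,Y_t)$. The true parameter is $\theta_0$, the history is $H_t$, and the posterior distribution is $P(\cdot\mid H_t)$.

Fix numbers $\delta_t\in[0,1]$ and a distribution $U$ on $\mathcal A$. An *$\epsilon$-greedy policy* $\pi$ draws an independent coin $\xi_t\sim\mathrm{Bin}(1,\delta_t)$ at time $t$. If $\xi_t=1$, it explores by drawing $A_t\sim U$. Otherwise it follows an arbitrary, possibly randomized, exploitation rule based on the history and the past coins. Let $P_{\theta_0,\pi}$ be the law of the process.

**Assumption 2.1.**

1. The map $x$ takes values in $[-1,1]^p$.
2. There is $v>0$ such that $\int x(s,a)x(s,a)^\top U(da)=vI$ for all $s\in\mathcal S$.
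3. $\sum_{i<t}\delta_i/\log t\to c\in(0,\infty)$.
4. The prior has a bounded density which is bounded away from zero on compact sets.

Put $\kappa=cv$. Then exploration provides information about $\kappa\log t$ in every direction. Define the *asymptotic error* and its critical size by
$$B=\inf\{r>0:\ P(\|\theta-\theta_0\|>r\mid H_t)\to0\},\qquad b_*=\sqrt{\frac{p-1}{4\kappa}}.$$
The posterior is consistent along a trajectory exactly when $B=0$.

For a line $\ell\subset\mathbb R^p$, let $\ell^\rho$ be its open $\rho$-neighborhood. For a probability measure $\mu$, define
$$\mathcal N_\rho\mu(y)=\rho^{1-p}\sup_{\ell\ni y}\mu(\ell^\rho).$$
Let $\phi$ be the $N(0,I)$ density. The next lemma reduces upper bounds on $B$ to a geometric estimate that does not involve the policy.

**Lemma 2.1.** *Suppose Assumption 2.1 holds and $\pi$ is $\epsilon$-greedy. Let $\mu$ be a compactly supported probability measure and let $a_0\ge0$ satisfy*
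$$\int\mathcal N_\rho\mu(y)\,\phi(y)\,dy=O(\rho^{-a_0})\quad\text{as }\rho\to0.\tag{1}$$
*Then for $\mu$-almost every $\theta_0$, we have $4\kappa B^2\le a_0$ almost surely under $P_{\theta_0,\pi}$.*

A point mass satisfies (1) with $a_0=p-1$, and the uniform distribution on a cube satisfies it with $a_0=0$. This proves the following theorem.

**Theorem 2.1.** *Suppose Assumption 2.1 holds and $\pi$ is $\epsilon$-greedy. Then $B\le b_*$ almost surely for every $\theta_0$, and $B=0$ almost surely for Lebesgue-almost every $\theta_0$.*

The second statement is the conclusion of Doob and Sternby. For the first, the usual self-normalized bound (Abbasi-Yadkori, Pál and Szepesvári 2011) applied to all the data gives $2b_*$. Theorem 3.2 shows that $b_*$ is the best constant.

## 3 Dimension of the Exceptional Sets

For $0<\alpha\le1$, define
$$E_\alpha(\pi)=\{\theta_0:\ P_{\theta_0,\pi}(B\ge b_*\sqrt\alpha)>0\},\qquad D(\alpha)=(1-\alpha)\min\Big\{p,\frac{p-1}{\alpha}\Big\}.$$
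The two branches of $D$ meet at $\alpha=1-1/p$, where $D=1$. We write $\dim$ for Hausdorff dimension.

For a function $f$ on $\mathbb R^p$, let $f_\rho^*(y)$ be the supremum of the averages of $|f|$ over tubes of length $1$ and radius $\rho$ that contain $y$.

**Assumption 3.1.** For every $\eta>0$ there is $C_\eta$ such that $\|f_\rho^*\|_{L^p}\le C_\eta\rho^{-\eta}\|f\|_{L^p}$ for all $f\in L^p(\mathbb R^p)$ and $0<\rho<1$.

For $p=2$, Assumption 3.1 is a theorem of Córdoba (1977). For $p\ge3$, it is the Nikodym maximal conjecture, which follows from the Kakeya maximal conjecture (Tao 1999; Mattila 2015, Chapter 22). In those dimensions we use it only as a hypothesis.

**Lemma 3.1.** *Let $\mu$ be a compactly supported probability measure that gives mass at most $Cr^s$ to every ball of radius $r$, where $0<s\le p$. Then (1) holds for every $a_0$ larger than*

1. *$p-s$, if $s\ge1$;*
2. *$(p-1)^2/(s+p-1)$, if $s<p-1$;*
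3. *$(p-s)(p-1)/p$, if Assumption 3.1 holds.*

Combining Lemmas 2.1 and 3.1 gives the upper bound.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $\pi$ is $\epsilon$-greedy and $0<\alpha\le1$. Then $\dim E_\alpha(\pi)\le p-(p-1)\alpha$. Moreover,*
$$\dim E_\alpha(\pi)\le D(\alpha)\tag{2}$$
*if $p=2$, or if $\alpha\ge1-1/p$, or if Assumption 3.1 holds.*

For the lower bound, the policy needs control over the features.

**Assumption 3.2.** There is a measurable map $a(s,w)$ such that $x(s,a(s,w))=w$ for all $s\in\mathcal S$ and $w\in[-1,1]^p$.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.2, there is an $\epsilon$-greedy policy $\pi^\circ$, with a deterministic exploitation rule, that has the following properties.*

1. *For every $0<\alpha\le1$, the set of $\theta_0$ for which $B\ge b_*\sqrt\alpha$ almost surely has dimension at least $D(\alpha)$.*
2. *$B=b_*$ almost surely for all $\theta_0$ in a dense $G_\delta$ subset of $\mathbb R^p$.*

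*In particular, the posterior is almost surely inconsistent on a set of dimension $p$.*

Theorem 3.2 does not use Assumption 3.1, and it holds however large $c$ is. Wherever (2) applies, the two theorems give
$$\max_\pi\ \dim E_\alpha(\pi)=D(\alpha),$$
and the same policy attains the maximum for all such $\alpha$.

The policy uses the recursion of Lai and Wei (1982, Example 1), which misleads least squares at one parameter known in advance. Our policy first estimates $p-1$ coordinates of $\theta_0$ without learning anything about the last one. This locates $\theta_0$ in a thin column. It then aims the recursion at a box marked in advance inside that column. The boxes are long and thin, and their shape produces the two branches of $D$.

## 4 $\epsilon$-greedy Thompson Sampling

In Algorithm 1 of Li and Laber (2019), the exploitation rule draws $\theta$ from the posterior and takes an action that is optimal under $\theta$. Theorems 2.1 and 3.1 therefore apply to it. The next corollary shows that it has no better guarantee over general state spaces.

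**Corollary 4.1.** *Let $p\ge2$, and let the rates $\delta_t$ and the prior satisfy Assumption 2.1. There is a discounted MDP satisfying Assumption 2.1, with rewards in $\{0,1\}$ and a gap of $1$ between the Q-values of optimal and suboptimal actions, in which $\epsilon$-greedy Thompson sampling has both properties of Theorem 3.2.*

This MDP is artificial, because its state records the past and its reward pays for following $\pi^\circ$. It shows that posterior sampling and a positive gap do not by themselves give consistency when $\delta_t=c/t$. The phenomenon needs infinitely many feature vectors.

**Corollary 4.2.** *Suppose Assumption 2.1 holds and $x$ takes finitely many values. Then $B=0$ almost surely for every $\theta_0$ and every $\epsilon$-greedy policy.*

## 5 Toy Example

Let $\mathcal A=[-1,1]^2$ and $S_{t+1}=\theta^\top A_t+e_t$. Take a standard normal prior and uniform exploration with $\delta_t=1/(t+1)$. Then $\kappa=1/3$ and $b_*=\sqrt3/2$. Consider the set of parameters at which $B\ge b$ with positive probability. Its largest possible dimension is exactly
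$$\begin{cases}2-8b^2/3,&0<b\le\sqrt{3/8},\\[2pt] 3/(4b^2)-1,&\sqrt{3/8}\le b\le\sqrt3/2,\end{cases}$$
and it is empty for $b>\sqrt3/2$.

Suppose the reward is $r(s,a)=s$, the discount factor is $\gamma\in(0,1)$ and $S_0=0$. The V-function of the constant action $(0,1)$ is then $\gamma\theta_2/(1-\gamma)$. The error produced by $\pi^\circ$ lies in the last coordinate, so the posterior of this V-function is also inconsistent on a set of dimension $2$.

## 6 Discussion

In this paper, we measured the set of true parameters at which logarithmic exploration fails in linear Gaussian MDPs with bounded features and isotropic exploration. When the features can be chosen freely, we found the largest asymptotic error for every $p\ge2$. We found the largest dimension at every error level for $p=2$, and at the levels $\alpha\ge1-1/p$ for every $p$.

For $p\ge3$ and $\alpha<1-1/p$, the matching upper bound remains conditional. Ellipsoids generated by a posterior have more structure than arbitrary tubes, so a proof without Assumption 3.1 may be possible. Also, our construction guarantees large errors only along a very sparse sequence of times. For future work, one can study errors that persist at all large times, and the exceptional set of Thompson sampling for particular reward functions.

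## Appendix

Constants $C$ may change from line to line. We write $\|w\|_G^2=w^\top Gw$ and $P_\theta=P_{\theta,\pi}$. Let $\mathcal F_t$ contain everything observed up to and including $\xi_t$ and $A_t$, but not $Y_t$.

### A Preliminary bounds

We separate exploitation from exploration. With all sums over $i<t$, put
$$G_t=I+\sum(1-\xi_i)X_iX_i^\top,\qquad m_t=G_t^{-1}\sum(1-\xi_i)X_iY_i,\qquad Q_t(\theta)=\|m_t-\theta\|_{G_t}^2,$$
$$Z_t=-\theta_0+\sum(1-\xi_i)X_ie_i,\qquad \tilde G_t=\sum\xi_iX_iX_i^\top,\qquad\tilde Z_t=\sum\xi_iX_ie_i.$$
Then $Q_t(\theta_0)=\|Z_t\|^2_{G_t^{-1}}$. The estimator $\hat\theta_t=(G_t+\tilde G_t)^{-1}\sum X_iY_i$ satisfies
$$\hat\theta_t-\theta_0=(G_t+\tilde G_t)^{-1}(Z_t+\tilde Z_t).$$

The variable $\xi_i-\delta_i$ and the entries of $\xi_iX_iX_i^\top-\delta_ivI$ and $\xi_iX_ie_i$ are martingale differences with variance at most $\delta_i$. The martingale strong law gives, almost surely,
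$$\sum_{i<t}\xi_i=O(\log t),\qquad\tilde G_t/\log t\to\kappa I,\qquad\tilde Z_t/\log t\to0.\tag{3}$$
Hence $\hat\theta_t-\theta_0=w_t+o(1)$, where $w_t=(G_t+\tilde G_t)^{-1}Z_t$. We have
$$Q_t(\theta_0)=\|G_t^{1/2}w_t+G_t^{-1/2}\tilde G_tw_t\|^2.$$
The two vectors in this sum have inner product $w_t^\top\tilde G_tw_t\ge0$. Using this and $\|u+u'\|^2\ge4u^\top u'$, we obtain
$$Q_t(\theta_0)\ge(4\kappa+o(1))\|w_t\|^2\log t,\qquad Q_t(\theta_0)\ge\lambda_{\min}(G_t)\|w_t\|^2.\tag{4}$$

Integrate the likelihood ratio of $\theta$ to $\theta_0$ for the exploitation steps against $\phi(\theta)$. The result is the non-negative martingale
$$(\det G_t)^{-1/2}\exp\{Q_t(\theta_0)/2-\|\theta_0\|^2/2\},$$
as in the method of mixtures (Abbasi-Yadkori, Pál and Szepesvári 2011). It is almost surely bounded, so
$$Q_t(\theta_0)\le p\log t+O(1).\tag{5}$$
By (4) and (5), $\hat\theta_t$ is almost surely bounded.

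Let $\Gamma_t=\sum X_iX_i^\top$. By (3), $\Gamma_t^{-1}\to0$. For large $t$, the likelihood is proportional to the density of $N(\hat\theta_t+\Gamma_t^{-1}\hat\theta_t,\Gamma_t^{-1})$. The condition on the prior then gives $P(\|\theta-\hat\theta_t\|>r\mid H_t)\to0$ for every $r>0$. Therefore
$$B=\limsup_t\|\hat\theta_t-\theta_0\|=\limsup_t\|w_t\|\quad\text{almost surely}.\tag{6}$$

### B Proof of Lemma 2.1

Fix $a_0<a<a'$. Let $T$ be a large power of $2$, and put $L=\log T$ and $\rho=(1+2pT)^{-1/2}$. Let $\Omega_T(\theta)$ be the event that some $t\in[T,2T]$ satisfies
$$Q_t(\theta)\ge a'L,\qquad\lambda_{\min}(G_t)\le L^2.\tag{7}$$
By (4)–(6), almost surely on $\{4\kappa B^2>a'\}$ the event $\Omega_T(\theta_0)$ occurs for infinitely many $T$. By the Borel–Cantelli lemma, it suffices to show that $\int P_\theta(\Omega_T(\theta))\mu(d\theta)$ is summable over $T$, and then let $a'\downarrow a_0$.

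**Step 1: stopping times that do not depend on $\theta$.** For $0\le j\le CL^2$, define
$$\tau_j=\min\{t:\log\det G_{t+1}>j/L\}\wedge2T.$$
These are stopping times because $G_{t+1}$ is $\mathcal F_t$-measurable.

Work under $P_\theta$. On $\Omega_T(\theta)$, let $t_*$ be the first time in $[T,2T]$ satisfying (7), and put $j=\lceil L\log\det G_{t_*}\rceil$. Then $\tau_j\ge t_*$ and $\det G_{\tau_j}\le e^{1/L}\det G_{t_*}$. Hence $G_{t_*}\preceq G_{\tau_j}\preceq e^{1/L}G_{t_*}$. Optional stopping gives
$$\mathbb E_\theta\big[\|Z_{\tau_j}-Z_{t_*}\|^2_{G_{t_*}^{-1}}\mid\mathcal F_{t_*}\big]\le p(e^{1/L}-1)\le\tfrac12 .$$
So with conditional probability at least $1/2$,
$$Q_{\tau_j}(\theta)\ge e^{-1/L}(\sqrt{a'L}-1)^2\ge aL.$$
It follows that
$$P_\theta(\Omega_T(\theta))\le2\sum_jP_\theta\big(Q_{\tau_j}(\theta)\ge aL,\ \lambda_{\min}(G_{\tau_j})\le2L^2\big).\tag{8}$$
Fix $j$, and write $\tau=\tau_j$ and $\Omega'=\{\lambda_{\min}(G_\tau)\le2L^2\}$.

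**Step 2: change of measure.** Define an auxiliary law $\bar P$ as follows. Draw $\vartheta$ and $\tilde\vartheta$ independently from $\phi$. Run $\pi$, generating the responses from $\vartheta$ at exploitation steps and from $\tilde\vartheta$ at exploration steps.

Given $\mathcal F_\tau$, the two parameters are independent and normal. The density $\phi_\tau$ of $\vartheta$ is that of $N(m_\tau,G_\tau^{-1})$. The density $\tilde\phi_\tau$ of $\tilde\vartheta$ has covariance $(I+\tilde G_\tau)^{-1}$. Bayes' formula gives
$$\frac{dP_\theta}{d\bar P}\Big|_{\mathcal F_\tau}=\frac{\phi_\tau(\theta)\tilde\phi_\tau(\theta)}{\phi(\theta)^2},\qquad\bar{\mathbb E}\phi_\tau=\phi.\tag{9}$$

By a Chernoff bound, there are at most $L^2$ exploration steps before time $2T$, except with probability $e^{-L^2+CL}$. In that case $\tilde\phi_\tau\le CL^p$. Since $\phi$ is bounded below on the support of $\mu$,
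$$\int P_\theta(Q_\tau(\theta)\ge aL,\Omega')\,\mu(d\theta)\le CL^p\,\bar{\mathbb E}\Big[1_{\Omega'}\int_{Q_\tau\ge aL}\phi_\tau\,d\mu\Big]+e^{-L^2+CL}.\tag{10}$$

**Step 3: covering an ellipsoid by tubes.** Fix a history in $\Omega'$. Use coordinates along the eigenvectors of $G_\tau$, and let $\sigma_1\le\dots\le\sigma_p$ be the standard deviations of $\phi_\tau$. Then $\sigma_1\ge\rho$ and $\sigma_p\ge1/(2L)$. Put
$$\mathcal E=\{\theta:Q_\tau(\theta)\le L^2\},\qquad\mathcal E_y=\{\theta\in\mathcal E:|\theta_p-y_p|\ge\sigma_p/4\}.$$

Let $y\in\mathcal E$ and $\theta\in\mathcal E_y$. Then $|\theta_i-y_i|\le2L\sigma_i$ for all $i$. So the slopes $(\theta_i-y_i)/(\theta_p-y_p)$, $i<p$, are at most $8L\sigma_i/\sigma_p$ in absolute value. Round them to multiples of $\rho/(2pL\sigma_p)$. The line through $y$ with the rounded slopes passes at distance less than $\rho$ from $\theta$. There are at most $\prod_{i<p}(CL^2\sigma_i/\rho)$ such lines, so
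$$\mu(\mathcal E_y)\le CL^{2p-2}\sigma_1\cdots\sigma_{p-1}\,\mathcal N_\rho\mu(y).$$

For each $\theta\in\mathcal E$, a point $y\sim\phi_\tau$ satisfies both $y\in\mathcal E$ and $\theta\in\mathcal E_y$ with probability at least $1/2$. By Fubini's theorem,
$$\mu(\mathcal E)\le CL^{2p-2}\sigma_1\cdots\sigma_{p-1}\int\mathcal N_\rho\mu\ \phi_\tau\,dy.$$
On $\{Q_\tau\ge aL\}$ we have $\phi_\tau\le T^{-a/2}/(\sigma_1\cdots\sigma_p)$. Outside $\mathcal E$ we have $\phi_\tau\le\rho^{-p}e^{-L^2/2}$. Therefore
$$\int_{Q_\tau\ge aL}\phi_\tau\,d\mu\le CL^{2p-1}T^{-a/2}\int\mathcal N_\rho\mu\ \phi_\tau\,dy+\rho^{-p}e^{-L^2/2}.$$

Take the expectation under $\bar P$, using the second identity in (9). Together with (1), (8) and (10), this gives
$$\int P_\theta(\Omega_T(\theta))\,\mu(d\theta)\le CL^CT^{-(a-a_0)/2}+O(T^{-1}),$$
which is summable over powers of $2$. ∎

### C Proofs of Lemma 3.1 and Theorem 3.1

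**Proof of Lemma 3.1.** For part 1, the intersection of $\ell^\rho$ with the support of $\mu$ is covered by $C/\rho$ balls of radius $2\rho$. Thus $\mathcal N_\rho\mu\le C\rho^{s-p}$.

For the other parts, put $L=\log(1/\rho)$ and take $\rho$ so small that $\mu$ is supported in $\{\|y\|\le L-1\}$. Since $\mathcal N_\rho\mu\le\rho^{1-p}$, the region $\|y\|>L$ contributes $o(1)$ to the integral in (1).

For part 2 we count separated pairs of points in a tube, as in the two-ends argument of Wolff (1995). Let $\Lambda$ be the invariant measure on lines, that is, the uniform measure on directions times Lebesgue measure on the orthogonal complement. Then
$$\Lambda\{\ell:z,z'\in\ell^{2\rho}\}\le C\rho^{2p-2}\|z-z'\|^{1-p}.$$
Fix $0<\lambda\le1$ and call a line *rich* if $\mu(\ell^{2\rho})>\lambda$. Balls of radius $r=(\lambda/2C)^{1/s}$ have mass at most $\lambda/2$. So for a rich line, the pairs in $\ell^{2\rho}$ at distance at least $r$ have $\mu\otimes\mu$-mass at least $\lambda^2/2$. Since $s<p-1$,
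$$\Lambda(\text{rich lines})\le\frac{C\rho^{2p-2}}{\lambda^2}\iint_{\|z-z'\|\ge r}\frac{\mu(dz)\mu(dz')}{\|z-z'\|^{p-1}}\le C\rho^{2p-2}\lambda^{-1-(p-1)/s}.$$

Suppose $\|y\|\le L$ and some line $\ell\ni y$ has $\mu(\ell^\rho)>\lambda$. Consider the lines that pass within $\rho/2$ of $y$ and have direction within $\rho/(4L)$ of that of $\ell$. They are all rich, and they have $\Lambda$-measure at least $C^{-1}\rho^{2p-2}L^{1-p}$. Also, the $\rho$-neighborhood of any line has $\phi$-measure at most $C\rho^{p-1}$. By Fubini's theorem,
$$\int_{\|y\|\le L}1\{\rho^{p-1}\mathcal N_\rho\mu>\lambda\}\,\phi\,dy\le C(L\rho)^{p-1}\lambda^{-1-(p-1)/s}.$$
Integrate over $\lambda$, using the trivial bound $1$ for $\lambda\le\lambda_0=\rho^{(p-1)s/(s+p-1)}$. We get
$$\int_{\|y\|\le L}\mathcal N_\rho\mu\ \phi\,dy\le CL^{p-1}\lambda_0\rho^{1-p}=CL^{p-1}\rho^{-(p-1)^2/(s+p-1)}.$$

For part 3, let $f(y)=\rho^{-p}\mu\{z:\|z-y\|<\rho\}$. Then $\|f\|_{L^1}\le C$ and $\|f\|_{L^\infty}\le C\rho^{s-p}$, so
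$$\|f\|_{L^p}\le C\rho^{-(p-s)(p-1)/p}.$$
For $\|y\|\le L$, the value $\mathcal N_\rho\mu(y)$ is at most $CL$ times the largest average of $f$ over a tube of length $4L$ and radius $2\rho$ centered at $y$. Rescale by $4L$ and apply Assumption 3.1 and Hölder's inequality. This bounds the integral over $\|y\|\le L$ by $CL(L/\rho)^\eta\|f\|_{L^p}$ for every $\eta>0$. ∎

**Proof of Theorem 3.1.** The set $E_\alpha(\pi)$ is Borel, because $\theta\mapsto P_\theta$ is a Markov kernel and (6) is jointly measurable in the parameter and the trajectory. Let $0<s<\dim E_\alpha(\pi)$. By Frostman's lemma (Mattila 2015, Chapter 2), a compact subset of $E_\alpha(\pi)$ carries a measure $\mu$ as in Lemma 3.1. Lemma 2.1 forces $(p-1)\alpha\le a_0$ whenever (1) holds. The three parts of Lemma 3.1 then give the following conclusions.

1. If $s\ge1$, then $s\le p-(p-1)\alpha$. The right side is at least $1$, so it bounds the dimension.
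2. If $s<p-1$, then $s\le(p-1)(1-\alpha)/\alpha$. For $\alpha>1/2$ the right side is less than $p-1$, so it bounds the dimension.
3. Under Assumption 3.1, $s\le p(1-\alpha)$.

The first conclusion is the general bound. The last two give (2) under Assumption 3.1, and hence for $p=2$. If $p\ge3$ and $\alpha\ge1-1/p$, the second alone gives (2). ∎

### D Proof of Theorem 3.2

A *task* is a triple $(\alpha,s,\mathcal C)$. Here $\alpha\in(0,1)$ and $s\in(0,D(\alpha))\setminus\{1\}$ are rational, and $\mathcal C$ is a closed unit cube with integer vertices. Assign a task to each stage $k=1,2,\dots$ so that every task occurs infinitely often. Write points as $(y,z)\in\mathbb R^{p-1}\times\mathbb R$.

Stage $k$ uses a large integer $N=N_k$, chosen below, and
$$M=\lceil N^{\alpha/(1-\alpha)}\rceil,\qquad n_0=N^2,\qquad n=(NM)^2.$$
It lasts $(p-1)n$ exploitation steps. For a fixed task, $\log(n/n_0)/\log n\to\alpha$ as $N\to\infty$.

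**Step 1: the marked boxes.** Divide $\mathcal C$ into $N^{p-1}$ columns with height $1$ and bases of side $1/N$. Divide each column into $M^p$ closed boxes by cutting each side into $M$ equal parts. We mark one box in each column. Let $F_k$ be the union of the marked boxes and let $f_k=M^p1_{F_k}$.

We choose the marks by an energy argument of the kind used for random covering sets (Persson 2015). Let $h$ be the product of $1_{\mathcal C}$ and the functions $f_i$ of the earlier stages with the same task. Define
$$J_s(h)=\iint\|w-w'\|^{-s}h(w)h(w')\,dw\,dw'.$$
This is finite because $h$ is bounded and $s<p$.

Mark the boxes uniformly and independently at random. Then $\mathbb Ef_k=1$ almost everywhere on $\mathcal C$. For any bounded $h'$ on $\mathcal C$, the integral $\int h'f_k$ has mean $\int h'$ and variance at most $\|h'\|_\infty^2N^{1-p}$.

Two independent uniform points of $[0,1/N]^{p-1}\times[0,1]$ are within distance $r$ with probability at most $Cr\min(1,Nr)^{p-1}$. After rescaling, it follows that the uniform distribution on one box has $s$-energy at most $CM^sN^{(s-1)_+}$. Each marked box has $f_k$-mass $N^{1-p}$, and different columns are independent. Hence
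$$\mathbb EJ_s(hf_k)\le J_s(h)+C\|h\|_\infty^2N^{1-p+(s-1)_++s\alpha/(1-\alpha)}.$$
The exponent is negative because $s<D(\alpha)$. By Markov's inequality, the event $J_s(hf_k)\le J_s(h)+2^{-k}$ has probability bounded away from zero as $N\to\infty$. Using also Chebyshev's inequality, we can fix $N$ and the marks so that:

- (a) $J_s(hf_k)\le J_s(h)+2^{-k}$ and $|\int hf_k-\int h|\le2^{-k-1}$;
- (b) the interior of $F_k$ meets each of the $k^p$ congruent subcubes of $\mathcal C$;
- (c) all earlier stages together have at most $\sqrt{\log n}$ exploitation steps.

Fix a task. By (a), the successive measures $hf_k\,dw$ have masses in $[1/2,3/2]$ and bounded energies. Any weak limit point is non-zero and has finite $s$-energy, by lower semicontinuity. It is supported on the intersection of the sets $F_k$ of that task. So this intersection has dimension at least $s$.

By (b) and Baire's theorem, the points that lie in the interiors of infinitely many $F_k$ of that task form a dense $G_\delta$ subset of $\mathcal C$.

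**Step 2: the exploitation rule.** In stage $k$, the rule ignores the exploration steps and all earlier stages. For each $j<p$ it takes $n$ steps. At the $i$th of them, the feature vector has $j$th coordinate $1$, last coordinate $u_{ji}$, and all other coordinates $0$. If $\theta_0=(y,z)$, the responses are
$$Y_{ji}=y_j+zu_{ji}+e_{ji}.$$
A bar denotes the average of the first $i$ terms, as in $\bar Y_{ji}$.

First take $u_{ji}=0$ for all $j$ and all $i\le n_0$. Select the column whose base is nearest to $(\bar Y_{jn_0})_{j<p}$, breaking ties by a fixed order. Let $(y^*,z^*)$ be the center of its marked box. For $n_0\le i<n$, set
$$u_{j,i+1}=\bar u_{ji}-g\,r_{ji},\qquad r_{ji}=\bar Y_{ji}-y_j^*-z^*\bar u_{ji},\qquad g=\sqrt{\frac{\kappa}{(p-1)\alpha}},\tag{11}$$
truncating $u_{j,i+1}$ to $[-1,1]$ if necessary. This defines $\pi^\circ$.

**Step 3: one stage.** Fix a task and a point $\theta_0$ that lies in infinitely many of its sets $F_k$. All limits in this step are along those stages. In each of them, fix a marked box containing $\theta_0$. Since $(\bar Y_{jn_0})_{j<p}\sim N(y,N^{-2}I)$, the column of this box is selected with probability at least $3^{1-p}$.

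We analyze (11) with the center of this box and without truncation, dropping the index $j$. We have
$$r_i=\bar e_i+d_i,\qquad|d_i|\le\frac1{NM}+\frac{|\bar u_i|}M,\qquad\bar u_{i+1}=\bar u_i-\frac{gr_i}{i+1}.$$
So $u^*=\max_{i\le n}|\bar u_i|$ satisfies
$$u^*\le g\sum_{i=n_0}^{n-1}\frac{|\bar e_i|}{i+1}+2g\log M\Big(\frac1{NM}+\frac{u^*}M\Big).$$
The sum has expectation $O(1/N)$, and $M\to\infty$. Thus $u^*=O_P(1/N)$. It follows that $\max_i|d_i|=O_P(n^{-1/2})$ and $\sum_id_i^2=O_P(1)$. Also $\max_i|u_i|\to0$ in probability, so truncation is needed with probability tending to zero.

For $i\le i'$, we have $\mathrm{Cov}(\bar e_i^2,\bar e_{i'}^2)=2/i'^2$. So $\sum_{i=n_0}^{n-1}\bar e_i^2$ has mean $\log(n/n_0)+O(1)$ and variance $O(\log n)$. By the Cauchy–Schwarz inequality, both $\sum\frac i{i+1}r_i^2$ and $\sum\frac i{i+1}r_i\bar e_i$, taken over $n_0\le i<n$, equal $(\alpha+o_P(1))\log n$. The updating formula for centered sums of products now gives
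$$K_j:=\sum_{i\le n}(u_i-\bar u_n)^2=g^2\sum_{i=n_0}^{n-1}\frac i{i+1}r_i^2=(g^2\alpha+o_P(1))\log n,$$
$$W_j:=\sum_{i\le n}(u_i-\bar u_n)e_i=g\sum_{i=n_0}^{n-1}\frac i{i+1}r_i(\bar e_i-e_{i+1})=(g\alpha+o_P(1))\log n.$$
In the last line, the terms containing $e_{i+1}$ form a martingale with predictable variation $O_P(\log n)$. They therefore contribute $O_P(\sqrt{\log n})$.

Call the stage *successful* if the correct column is selected, no truncation occurs, and for all $j<p$,
$$|\bar u_{jn}|+|K_j/\log n-g^2\alpha|+|W_j/\log n-g\alpha|\le\eta_k.$$
If $\eta_k\to0$ slowly enough, the probability of success is at least $3^{1-p}-o(1)$. Success depends only on the noise at the exploitation steps of the stage, so these events are independent. Almost surely, infinitely many stages are successful.

**Step 4: the error after a successful stage.** Let $t$ be the time at which a successful stage ends. By (3) and (c), $\log t/\log n\to1$. The error $\Delta=\hat\theta_t-\theta_0$ minimizes
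$$\sum_{j<p}\Big[n(\Delta_j+\Delta_p\bar u_{jn}-\bar e_{jn})^2+\Delta_p^2K_j-2\Delta_pW_j\Big]+\Delta^\top G^\circ\Delta-2\Delta^\top Z^\circ.$$
Here $G^\circ$ and $Z^\circ$ are $G_t+\tilde G_t$ and $Z_t+\tilde Z_t$ without the exploitation steps of the current stage. By (3), (c) and the strong law for $\sum|e_i|$, we have $G^\circ/\log n\to\kappa I$ and $Z^\circ/\log n\to0$ almost surely. Moreover, $\Delta$ is bounded by Appendix A.

The normal equation for $\Delta_j$, $j<p$, gives
$$n(\Delta_j+\Delta_p\bar u_{jn}-\bar e_{jn})=O(\log n).$$
In the normal equation for $\Delta_p$, this quantity is multiplied by $\bar u_{jn}=o(1)$. Dividing that equation by $\log n$, we get
$$\{(p-1)g^2\alpha+\kappa\}\Delta_p=(p-1)g\alpha+o(1).$$
By the choice of $g$, this means $\Delta_p\to b_*\sqrt\alpha$ along the successful stages. By (6), $B\ge b_*\sqrt\alpha$ almost surely.

**Step 5: conclusion.** Let $0<\alpha<1$. The tasks $(\alpha',s,\mathcal C)$ with $\alpha'\ge\alpha$ give sets of dimension at least $s$ on which $B\ge b_*\sqrt\alpha$ almost surely. Since $D$ is continuous, $s$ can be taken arbitrarily close to $D(\alpha)$. This proves part 1 for $\alpha<1$.

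In each cube $\mathcal C$, intersect the dense $G_\delta$ sets of Step 1 over all tasks with that cube. On the intersection, $B\ge b_*\sqrt{\alpha'}$ almost surely for every rational $\alpha'\in(0,1)$. Hence $B=b_*$ by Theorem 2.1. The union over the cubes is a dense $G_\delta$ set. This proves part 2, and part 1 for $\alpha=1$. The last claim follows because $D(\alpha)\to p$ as $\alpha\to0$. ∎

### E Proofs of the corollaries

**Proof of Corollary 4.1.** Let $\mathcal A=[-1,1]^p$, let $U$ be uniform and let $x(s,a)=a$. Let the state be the list of all past actions and responses. Define $a^\circ(s)$ recursively as the action prescribed by the exploitation rule of $\pi^\circ$, where a past step is treated as exploratory if its action differed from the prescribed one. Since $U$ has no atoms, this identifies the exploration steps almost surely.

Put $r(s,a)=1\{a=a^\circ(s)\}$ and fix a discount factor $\gamma<1$. Under every $\theta$, the optimal value of every state is $1/(1-\gamma)$. So $a^\circ(s)$ is the unique optimal action and the gap is $1$. Hence $\epsilon$-greedy Thompson sampling coincides with $\pi^\circ$ almost surely. ∎

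**Proof of Corollary 4.2.** For each value $w$ of the feature map, let $n_w$ be the number of exploitation steps before $t$ with $X_i=w$. Let $\Sigma_w$ be the sum of the noise variables at those steps. Maximizing term by term gives
$$Q_t(\theta_0)=\sup_u\{2u^\top Z_t-u^\top G_tu\}\le\|\theta_0\|^2+\sum_{w:\,n_w>0}\Sigma_w^2/n_w.$$
The law of the iterated logarithm bounds the right side by $O(\log\log t)$ almost surely. Now apply (4) and (6). ∎
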